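# Deflation in the block Lanczos method for kernel machines on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** To compute a kernel predictor on a graph, the classical block Lanczos method is applied to the graph Laplacian and started with the unit vectors of the sampling nodes. With this initial block, the geometry of the graph can force the Lanczos blocks to lose rank long before the signal space is exhausted. In this work, we determine this loss exactly. Place one person on every node, regard the sampling nodes as exits, and let the persons move along edges with at most one person per node at any time. We show that the dimension of the $m$-th block Krylov space never exceeds the number of persons who can leave in $m$ rounds, and that it equals this number for almost all edge weights. This gives the generic block sizes, a criterion for breakdown, and the number of iterations after which the predictor is exact. The proof also covers directed graphs. It yields a graph characterization of the structural controllability index, computable in deterministic polynomial time, for all systems with a self-loop at every state.

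## 1. Introduction

Kernel machines on graphs use kernels $\phi(\mathbf L)$, where $\mathbf L$ is a graph Laplacian. If labels are given on a set $W$ of $N$ nodes, only the columns $\phi(\mathbf L)\mathrm E_W$ belonging to these nodes are needed. Erb [1] compared five block Krylov methods for approximating them and showed that the classical block Lanczos method always gives a positive definite collocation matrix.

The description of this method in [1] takes the subdiagonal blocks of the Lanczos matrix to be invertible, so that $m$ iterations produce $mN$ independent vectors. On a graph this can fail for geometric reasons, for instance if a small node set separates many sampling nodes from the rest. Dependent vectors then have to be removed, which is known as deflation [4]. We ask the following question: *how many independent vectors do the graph and the sampling set allow in $m$ iterations?*

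In control theory, the block Krylov matrix is a truncated controllability matrix. Without truncation, its generic rank is well understood. We refer to [7, 8, 15] for independent entries, to [10] for symmetric matrices and to [3] for weighted Laplacians. The truncated problem is that of the *structural controllability index*, and goes back to [11, 16].

Two kinds of bounds are classical for it. Disjoint paths in a time-expanded graph bound the rank from above [13, 15]. Splitting the graph into disjoint parts, one for each input, bounds it from below [11, 14]. Zhang, Cheng, Luo and Xia [18] showed that the splitting does not determine the index, even if every state has a self-loop. They list a complete graph characterization and a polynomial-time computation as open problems. The choice of inputs for a prescribed index is studied in [19].

We prove that for graph Laplacians the upper bound is exact. For every graph, every sampling set and almost all edge weights,
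$$
\operatorname{rank}\,[\mathrm E_W,\ \mathbf L\mathrm E_W,\ \ldots,\ \mathbf L^{m-1}\mathrm E_W]=\mathrm{ev}_m\qquad\text{for all } m\ge1,
$$
where $\mathrm{ev}_m$ is the number of persons who can be evacuated through $W$ in $m$ rounds. The difficulty is that the same weights are used in every iteration. Different evacuation plans can therefore contribute the same monomial to a determinant, with opposite signs. For a standard Laplacian, the entries are further tied together by symmetry and by the vanishing row sums.

In Section 2, we introduce the deflated Lanczos method and the evacuation problem. In Section 3, we express both in terms of polynomial signals. The main result is proved in Section 4. Its consequences for kernel predictors and controllability are drawn in Section 5, and those for the costs in Section 6. The examples in Section 7 show that the splitting bound for the number of iterations can be too large by an unbounded factor, and that the hypotheses cannot be dropped. We assume exact arithmetic throughout.

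## 2. Block Krylov Spaces on Graphs

### 2.1. Graphs and Laplacians

Let $G=(V,E)$ be a simple graph with $n$ nodes. For kernel machines, all edges are undirected. Since it requires no additional work, we also admit one-way edges. We write $v\to u$ if there is an undirected edge between $v$ and $u$, or a one-way edge from $v$ to $u$. Each such relation comes from exactly one edge.

A matrix $\mathbf L\in\mathbb R^{V\times V}$ is *adapted* to $G$ if $\mathbf L_{v,u}\neq0$ implies $u=v$ or $v\to u$. For undirected $G$, the *graph Laplacians* of [1] are the symmetric adapted matrices with negative entries on the edges and an arbitrary diagonal. A shift by a multiple of the identity does not change the Krylov spaces, so their spectrum can be placed in an interval $[0,\Lambda]$.

For edge weights $a\in\mathbb R^E$, the *standard Laplacian* is given by
$$
(\mathbf L_a x)_v=\sum_{u:\,v\to u}a_{vu}\,(x_v-x_u).
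$$
An undirected edge has the single weight $a_{vu}=a_{uv}$. The weights are positive in applications, but may be arbitrary real numbers in our proofs.

A property holds *generically* if it holds outside the zero set of a nonzero polynomial in the parameters. If the entries of a matrix are polynomials in the parameters, then the dimension of its null space is generically minimal. Any particular choice of the parameters thus gives an upper bound for the generic dimension.

### 2.2. The Block Lanczos Method with Deflation

Let $W\subseteq V$ consist of $N\ge1$ sampling nodes, and put $U=V\setminus W$. For $S\subseteq V$, let $\mathrm E_S$ be the matrix with the unit vectors $e_v$, $v\in S$, as columns. We denote by $\mathcal K_m\subseteq\mathbb R^V$ the column span of $[\mathrm E_W,\ldots,\mathbf L^{m-1}\mathrm E_W]$, and set
$$
d_m(S)=\operatorname{rank}\,\mathrm E_S^*[\mathrm E_W,\ldots,\mathbf L^{m-1}\mathrm E_W],\qquad d_m=d_m(V)=\dim\mathcal K_m,\qquad d_0=0 .
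$$

For symmetric $\mathbf L$, the deflated block Lanczos method generates an orthonormal basis $\mathbf Q=[\mathrm Q_1,\ldots,\mathrm Q_m]$ of $\mathcal K_m$, together with the block tridiagonal matrix $\mathbf H_m=\mathbf Q^*\mathbf L\mathbf Q$. The block $\mathrm Q_j$ has
$$
N_j=d_j-d_{j-1}
$$
columns. The subdiagonal blocks of $\mathbf H_m$ are invertible $N\times N$ matrices exactly if $d_m=mN$. Otherwise, we say that the undeflated method *breaks down* within $m$ iterations.

For a positive function $\phi$ on $[0,\Lambda]$, labels $\mathrm y\in\mathbb R^N$ and $\gamma\ge0$, the kernel predictor is
$$
y=\phi(\mathbf L)\mathrm E_W\mathrm c,\qquad \big(\mathrm E_W^*\phi(\mathbf L)\mathrm E_W+\gamma N\mathbf I_N\big)\mathrm c=\mathrm y .
$$
The Lanczos predictor $y^{(\mathrm{cbl})}\in\mathcal K_m$ is obtained by using $\mathbf Q\phi(\mathbf H_m)\mathbf Q^*$ in place of $\phi(\mathbf L)$.

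### 2.3. Evacuating a Graph

A *route* of length $t\ge0$ is a sequence $(v_0,\ldots,v_t)$ with $v_0,\ldots,v_{t-1}\in U$ and $v_t\in W$, in which each step satisfies $v_{j+1}=v_j$ or $v_j\to v_{j+1}$. Two routes are *compatible* if they are never at the same node at the same time $j$.

We define $\mathrm{ev}_m(S)$ as the largest number of pairwise compatible routes that start in $S$ and have length less than $m$. Further, $\mathrm{ev}_m=\mathrm{ev}_m(V)$ and $\mathrm{ev}_0=0$. This is a flow over time in the sense of Ford and Fulkerson [2], with unit capacities on the nodes. Such flows are used in evacuation and multi-agent path planning [6, 17].

If $G$ is undirected and connected, everyone can leave eventually. It suffices to move one person at a time along a shortest path, in the order of increasing distance from $W$. The *evacuation time*
$$
m^*=\min\{m:\ \mathrm{ev}_m=n\}
$$
is then finite.

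## 3. Polynomial signals and matchings

### 3.1. Spaces of polynomial signals

A *polynomial signal* $x=(x_v)_{v\in V}$ assigns a real polynomial $x_v(\lambda)$ to each node. For $q\in\mathbb N_0^V$, we write $\deg x<q$ if $\deg x_v<q_v$ for all $v$. Here, $\deg x_v<0$ means $x_v=0$. These signals form a space of dimension $|q|=\sum_vq_v$. Inequalities and maxima of vectors are taken componentwise.

For an adapted matrix $\mathbf L$ and positive node masses $\mu_v$, we set
$$
(\mathbf Px)_v=\mu_v\lambda\,x_v-(\mathbf Lx)_v .
$$
For $k,r\in\mathbb N_0^V$, we consider the space
$$
\mathcal X(k,r)=\{x:\ \deg x<k,\ \ \deg\mathbf Px<r\}.
$$
The application needs only $\mu_v=1$ and particular bounds $k,r$. The general case is required for the induction in Section 4.

If $\deg x<q$, then $\deg \mathbf Px<\hat q$, where
$$
\hat q_v=\max\Big(\{q_v+\operatorname{sign}q_v\}\cup\{q_u:\ v\to u\}\Big).
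$$
The map $q\mapsto\hat q$ is monotone and commutes with maxima. Comparing the number of unknowns with the number of equations leads to
$$
\delta_r(q)=|q|-\sum_{v\in V}(\hat q_v-r_v)_+,\qquad \Delta(k,r)=\max_{0\le q\le k}\delta_r(q).
$$

**Lemma 3.1.** *For every adapted matrix, $\dim\mathcal X(k,r)\ge\Delta(k,r)$.*

*Proof.* Let $q\le k$. On the $|q|$-dimensional space of signals with $\deg x<q$, the condition $\deg(\mathbf Px)_v<r_v$ consists of at most $(\hat q_v-r_v)_+$ linear equations. $\square$

### 3.2. The associated bipartite graphs

We record the pattern of the equations in a bipartite graph $\mathcal B$. To distinguish its edges from those of $G$, we call them *links*.

- The *column* $(v,j)$, $0\le j<k_v$, stands for the coefficient of $\lambda^j$ in $x_v$.
- The *row* $[v,j]$, $j\ge r_v$, stands for the coefficient of $\lambda^j$ in $(\mathbf Px)_v$.
- The row $[v,j]$ is linked to the columns $(v,j-1)$, $(v,j)$ and $(u,j)$ with $v\to u$, as far as these exist.

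Rows with $j\ge\hat k_v$ have no links and are ignored.

We also use a larger graph $\mathcal B^+$. It contains in addition, for each $v$ with $r_v=0$, the links from the row $[v,0]$ to all columns $(v,j)$.

**Lemma 3.2.** *In both $\mathcal B$ and $\mathcal B^+$, the size of a maximum matching is $|k|-\Delta(k,r)$.*

*Proof.* By the deficiency form of Hall's theorem [9, Chapter 1], the size of a maximum matching is
$$
|k|-\max_C\big(|C|-|\Gamma(C)|\big).
$$
Here, $C$ runs over all sets of columns, and $\Gamma(C)$ is the set of rows linked to $C$.

Given $C$, let $C_v=\{j:(v,j)\in C\}$ and $q_v=|C_v|$. The set
$$
C_v\cup(C_v+1)\cup\bigcup_{u:\,v\to u}C_u
$$
has at least $\hat q_v$ elements, and at most $r_v$ of them are smaller than $r_v$. Hence, $|C|-|\Gamma(C)|\le\delta_r(q)$ in both graphs.

If $C_v=\{0,\ldots,q_v-1\}$ for all $v$, equality holds in $\mathcal B$. For such a set, the additional links of $\mathcal B^+$ do not enlarge $\Gamma(C)$. Indeed, if $C$ contains $(v,j)$, it contains $(v,0)$, which is already linked to $[v,0]$ in $\mathcal B$. $\square$

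### 3.3. Relation to Krylov spaces and evacuations

**Lemma 3.3.** *Let $\mathbf L$ be adapted, $m\ge1$ and $S\subseteq V$. Choose $\mu_v=1$ and $k_v=m-1$ for all $v$, and*
$$
r_v=\begin{cases}m,&v\in W,\\ 1,&v\in U\setminus S,\\ 0,&v\in U\cap S.\end{cases}
$$
*Then*
$$
\dim\mathcal X(k,r)=mN-|W\setminus S|-d_m(S),\qquad \Delta(k,r)=mN-|W\setminus S|-\mathrm{ev}_m(S).
$$

*Proof.* Division with remainder writes a polynomial signal $f=\sum_jf_j\lambda^j$ uniquely as the sum of a signal $(\lambda\mathbf I-\mathbf L)x$ and a constant one:
$$
f=(\lambda\mathbf I-\mathbf L)x+\sum_j\mathbf L^jf_j .
$$
If $\deg f<r$, then $\deg x<k$. On the signals with $\deg f<r$, the remainder map therefore has a null space isomorphic to $\mathcal X(k,r)$. Its range is $\mathcal K_m+\operatorname{span}\{e_v:v\notin S\}$, which has dimension $d_m(S)+|V\setminus S|$. Since $|r|=mN+|U\setminus S|$, the first identity follows.

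For the second, match $[v,j]$ with $(v,j-1)$ for all $v\in U$ and $1\le j\le m-1$. This leaves uncovered the rows $[v,0]$ with $v\in U\cap S$ and the columns of the nodes in $W$. The augmenting paths in $\mathcal B$ are
$$
[v_0,0],\ (v_1,0),\ [v_1,1],\ (v_2,1),\ \ldots,\ (v_t,t-1),
$$
where $(v_0,\ldots,v_t)$ is a route of length less than $m$ that starts in $U\cap S$. Two such paths are disjoint exactly if the routes are compatible. Routes starting in $W$ have length zero and are compatible with all others.

A maximum matching thus has size $(m-1)|U|+\mathrm{ev}_m(S)-|W\cap S|$. Lemma 3.2 with $|k|=(m-1)n$ gives the claim. $\square$

## 4. The generic dimension

The central result is that the count in Lemma 3.1 is exact. In the proof, we use the matching to find a node that can be turned into a leaf, and then let the weight of its remaining edge tend to infinity. Two standard devices enter as well. Step 1 uses a matrix of leading coefficients, as in combinatorial relaxation [12]. Step 5 splits the problem along a tight constraint, as in the proof of Hall's theorem by Halmos and Vaughan [5].

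**Proposition 4.1.** *Let the graph $G$, the positive masses $\mu$ and the bounds $k,r\in\mathbb N_0^V$ be arbitrary. Then, for $\mathbf L=\mathbf L_a$ with generic weights $a$,*
$$
\dim\mathcal X(k,r)=\Delta(k,r).
$$

*Proof.* Write $\Delta=\Delta(k,r)$. By Lemma 3.1, we have to show that the generic dimension is at most $\Delta$. We use induction over all data $(G,\mu,k,r)$ with respect to the size
$$
|E|+|k|+\sum_{v\in V}(\hat k_v-r_v)_+ .
$$
Call a node $v$ *active* if $\hat k_v>r_v$. The size decreases if we delete an edge, lower an entry of $k$, or raise $r$ at an active node. In particular, we have the following reduction.

**(R)** *It suffices to find $q\le k$, $q\neq k$, such that generically all $x\in\mathcal X(k,r)$ satisfy $\deg x<q$.*

Indeed, in this case $\mathcal X(k,r)=\mathcal X(q,r)$. By induction, this space has generic dimension $\Delta(q,r)\le\Delta$.

*Step 1: the leading coefficients.* Let $x_{u,j}$ be the coefficient of $\lambda^j$ in $x_u$. For active $v$ and $\deg x<k$, the coefficient of $\lambda^{\hat k_v-1}$ in $(\mathbf Px)_v$ is
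$$
\sum_{u:\,k_u>0}\mathbf Z_{v,u}\,x_{u,k_u-1},\qquad
\mathbf Z_{v,u}=\begin{cases}\mu_v,&u=v\text{ and }\hat k_v=k_v+1,\\ a_{vu},&v\to u\text{ and }\hat k_v=k_u,\\ 0,&\text{otherwise.}\end{cases}
$$
It vanishes for $x\in\mathcal X(k,r)$. The rows of $\mathbf Z$ are indexed by the active nodes and its columns by the nodes with $k_u>0$. Every row has a nonzero entry.

Each weight occurs at most once in $\mathbf Z$. If it occurred both at $(v,u)$ and at $(u,v)$, we would get $k_u=\hat k_v>k_v=\hat k_u>k_u$. A nonzero term in the expansion of a minor is therefore determined by the weights it contains, since its remaining factors must be entries $\mathbf Z_{v,v}$. Consequently, a square submatrix of $\mathbf Z$ is generically invertible whenever its nonzero entries contain a perfect matching.

Suppose that no matching of nonzero entries covers all rows of $\mathbf Z$. Choose a minimal set $I$ of rows that violates Hall's condition, and let $J\ne\emptyset$ be the set of columns in which these rows have nonzero entries. By minimality, $|J|=|I|-1$, and after the removal of one row, $I$ can be matched onto $J$. Generically, this forces $x_{u,k_u-1}=0$ for all $u\in J$, and (R) applies.

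We may thus assume that there is an injective map $\pi$ on the active nodes with $\mathbf Z_{v,\pi(v)}\neq0$.

*Step 2: an initial matching.* For each active $v$ and $r_v\le j<\hat k_v$, match the row $[v,j]$ with
$$
(\pi(v),j)\quad\text{if }\pi(v)\neq v,\qquad\qquad (v,j-1)\quad\text{if }\pi(v)=v\text{ and }j\ge1 .
$$
This defines a matching $F_0$ of $\mathcal B$. The only uncovered rows are the rows $[v,0]$ with $v$ in
$$
T=\{v\text{ active}:\ \pi(v)=v,\ r_v=0\}.
$$

Assume first that $T=\emptyset$. Assign the depth $\hat k_v-1-j$ to the row $[v,j]$, and the depth $k_u-1-j$ to the column $(u,j)$. The equation of a row of depth $i$ involves only columns of depth at most $i$. The coefficients of the columns of depth exactly $i$ are the corresponding entries of $\mathbf Z$.

Now $F_0$ covers all rows and pairs equal depths. The equations, restricted to the columns of $F_0$, therefore form a square block triangular matrix. By Step 1, its diagonal blocks are generically invertible. All equations are then independent, and $\dim\mathcal X(k,r)=\delta_r(k)\le\Delta$. This includes the case without active nodes, which starts the induction.

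From now on, let $T\neq\emptyset$. For $v\in T$, we have $k_v>0$ and $\hat k_v=k_v+1$. Moreover, $F_0$ matches all columns $(v,j)$ of $v$ with the rows $[v,j+1]$ of the same node.

*Step 3: creating a leaf.* A maximum matching $F$ of $\mathcal B^+$ can be obtained from $F_0$ by switching along a family of disjoint augmenting paths. Each of these paths starts in a row $[v,0]$ with $v\in T$, and we denote it by $\Pi_v$.

A *move* is a link on one of the paths that does not belong to $F_0$ and joins a row and a column of different nodes. It *enters* the node of its column. Among all families that produce a maximum matching, we choose one with the fewest moves.

We claim that some node of $T$ is not entered. Otherwise, we can choose for every $v\in T$ a node $s(v)\in T$ such that the path $\Pi_{s(v)}$ enters $v$, say in the column $(v,j_v)$. The map $s:T\to T$ has a cycle $T_0$, possibly of length one, and it permutes $T_0$.

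For each $v\in T_0$, discard the part of $\Pi_{s(v)}$ before $(v,j_v)$ and replace it by the link from $[v,0]$ to $(v,j_v)$. This link exists in $\mathcal B^+$. The new paths are augmenting and have the same set of starting rows as before. They are disjoint, since their tails are taken from distinct old paths. The new family has fewer moves, a contradiction.

Fix a node $v\in T$ that is not entered. No link of $F_0$ connects $v$ with another node. Hence, no path other than $\Pi_v$ meets a row or column of $v$. If $\Pi_v$ exists, it leaves $v$ once and does not return. The matching $F$ therefore uses at most one edge of $G$ at $v$, and it uses this edge in the direction $v\to u$.

Let $G^\circ$ arise from $G$ by deleting all other edges at $v$. Then $F$ is also a matching in the graph $\mathcal B^+$ of $G^\circ$. By Lemma 3.2, the value of $\Delta(k,r)$ for $G^\circ$ is at most $|k|-|F|=\Delta$. Deleting edges is the same as setting their weights to zero. If $G^\circ\ne G$, the induction hypothesis thus finishes the proof.

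We may therefore assume that $G^\circ=G$. Since $r_v=0$, all $x\in\mathcal X(k,r)$ satisfy $(\mathbf Px)_v=0$. If $v$ is isolated, or if $k_u\le k_v$, this equation forces $x_{v,k_v-1}=0$, and (R) applies. As $k_u\le\hat k_v=k_v+1$, one case remains:
$$
v\text{ has exactly one edge } v\to u,\qquad r_v=0,\qquad k_u=k_v+1 .
$$

*Step 4: contracting the leaf.* Write the weight of this edge as $1/\tau$. The equation $(\mathbf Px)_v=0$ then reads
$$
x_u=(1-\tau\mu_v\lambda)\,x_v. \tag{1}
$$
We use (1) to eliminate $x_u$. The bound $\deg x_u<k_u$ follows from $\deg x_v<k_v$.

Let $\mathbf L'$ be the standard Laplacian of $G'=G-v$. For all nodes $z\neq u,v$, we have $(\mathbf Px)_z=\mu_z\lambda x_z-(\mathbf L'x)_z$. At the node $u$, we get
$$
(\mathbf Px)_u=\mu_u\lambda x_u+\eta\,\mu_v\lambda x_v-(\mathbf L'x)_u ,
$$
where $\eta=1$ if the edge is undirected and $\eta=0$ if it is one-way.

After substituting (1), the conditions on these expressions form a linear system whose coefficients are polynomials in $\tau$ and the remaining weights. For $\tau\neq0$, its solution space is isomorphic to $\mathcal X(k,r)$. For $\tau=0$, it is the system that belongs to $G'$ with
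$$
\mu'_u=\mu_u+\eta\mu_v,\qquad k'_u=k_u-1,
$$
and all other data unchanged.

Let $\delta'$ and $\Delta'$ denote the quantities $\delta_r$ and $\Delta(k',r)$ for $G'$. These data have smaller size. By induction and the specialization $\tau=0$, the generic dimension of $\mathcal X(k,r)$ is at most $\Delta'$. If $\Delta'\le\Delta$, we are done.

*Step 5: splitting the problem.* Suppose that $\Delta'>\Delta$, and choose $p\le k'$ on $G'$ with $\delta'(p)\ge\Delta+1$. Extend $p$ to a vector $q\le k$ on $G$ by setting $q_v=(p_u-1)_+$. Then $\hat q_z=\hat p_z$ for all $z\neq v$, and $\hat q_v=p_u$. Hence,
$$
\delta_r(q)=\delta'(p)+q_v-p_u .
$$
Since $\delta_r(q)\le\Delta$, the value $p_u=0$ is impossible. We conclude that
$$
\delta_r(q)=\Delta,\qquad q_u<k_u,\qquad \hat q_v>0=r_v. \tag{2}
$$

Put $\tilde r=\max(r,\hat q)$. For any $b\le k$ in $\mathbb N_0^V$, the vector $c=\max(b,q)$ satisfies $\hat c=\max(\hat b,\hat q)$. Therefore,
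$$
(\hat c_z-r_z)_+=(\hat q_z-r_z)_++(\hat b_z-\tilde r_z)_+\qquad\text{for all }z\in V.
$$
Using $|b|\le|c|$ and (2), we obtain
$$
\delta_{\tilde r}(b)\le\delta_r(c)+\sum_{z\in V}(\hat q_z-r_z)_+\le\Delta+|q|-\delta_r(q)=|q| .
$$
Thus $\Delta(k,\tilde r)\le|q|$.

By (2), the bound $\tilde r$ exceeds $r$ at the active node $v$. The induction hypothesis applies and shows that generically $\dim\mathcal X(k,\tilde r)\le|q|$. On the other hand, $\mathcal X(k,\tilde r)$ contains the $|q|$-dimensional space of all signals with $\deg x<q$. So the two spaces coincide.

Since $\mathcal X(k,r)\subseteq\mathcal X(k,\tilde r)$, all $x\in\mathcal X(k,r)$ satisfy $\deg x<q$. As $q\neq k$, the reduction (R) completes the proof. $\square$

We can now answer the question of the introduction.

**Theorem 4.2.** *Let $G$ be a graph and $W$ a set of sampling nodes.*

*(a) Every matrix adapted to $G$ satisfies $d_m(S)\le\mathrm{ev}_m(S)$ for all $m\ge1$ and $S\subseteq V$.*

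*(b) The standard Laplacian $\mathbf L_a$ with generic edge weights satisfies*
$$
d_m(S)=\mathrm{ev}_m(S)\qquad\text{for all }m\ge1\text{ and }S\subseteq V .
$$
*In particular,*
$$
\dim\mathcal K_m=\mathrm{ev}_m=mN-\max_{q\in\{0,\ldots,m-1\}^V}\Big(\sum_{v\in V}q_v-\sum_{v\in U}\hat q_v\Big). \tag{3}
$$

*(c) The same holds for a generic adapted matrix and, if $G$ is undirected, for a generic graph Laplacian.*

*Proof.* By Lemma 3.3,
$$
\mathrm{ev}_m(S)-d_m(S)=\dim\mathcal X(k,r)-\Delta(k,r).
$$
Lemma 3.1 gives (a), and Proposition 4.1 gives generic equality for each fixed pair $(m,S)$. By the Cayley–Hamilton theorem, $d_m(S)$ is constant for $m\ge n$. Hence, so is $\mathrm{ev}_m(S)$, and only finitely many pairs have to be considered. Formula (3) is Lemma 3.3 with $S=V$.

For (c), equality in (a) means that some minor of order $\mathrm{ev}_m(S)$ is nonzero. This minor is a polynomial in the entries of $\mathbf L$. By (b), it can be chosen such that it does not vanish on all standard Laplacians. It is then a nonzero polynomial on each of the two larger families. $\square$

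**Remark 1.** (i) Proposition 4.1 holds for all fixed positive masses. The same argument thus gives (b) for $\mathbf M^{-1/2}\mathbf L_a\mathbf M^{-1/2}$, where $\mathbf M$ is any prescribed positive diagonal matrix.

(ii) For any nonzero $r\in\mathbb N_0^V$, the division in the proof of Lemma 3.3 shows that generically
$$
\dim\operatorname{span}\{\mathbf L_a^je_v:\ v\in V,\ j<r_v\}=|r|-\Delta(k,r),\qquad k_v=\max_u r_u-1 .
$$
If the vectors $\mathbf L_a^je_w$ are processed in a fixed order with increasing $j$, the graph therefore also determines which of them are deflated.

## 5. Consequences for kernel predictors and controllability

**Corollary 1.** *Let $G$ be undirected and connected. Let $\mathbf L$ be a standard Laplacian with generic positive weights, or a generic graph Laplacian, with spectrum in $[0,\Lambda]$.*

*(i) The $j$-th Lanczos block has $N_j=\mathrm{ev}_j-\mathrm{ev}_{j-1}$ columns.*

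*(ii) There is no breakdown within $m$ iterations if and only if*
$$
\sum_{v\in V}q_v\le\sum_{v\in U}\hat q_v\qquad\text{for all }q\in\{0,\ldots,m-1\}^V.
$$
*If this condition fails, breakdown occurs for every graph Laplacian on $G$.*

*(iii) After $m$ iterations, $y^{(\mathrm{cbl})}=y$ holds for all positive $\phi$, all labels and all $\gamma\ge0$ if and only if $m$ is at least the evacuation time $m^*$.*

*Proof.* Statements (i) and (ii) follow from (3) and Theorem 4.2(a).

If $m\ge m^*$, then $\mathbf Q$ is a square orthogonal matrix. Thus $\mathbf Q\phi(\mathbf H_m)\mathbf Q^*=\phi(\mathbf L)$, and the predictors agree.

If $m<m^*$, then $\mathcal K_m\neq\mathcal K_{m^*}$, so $\mathcal K_m$ is not invariant under $\mathbf L$. There is then a node $w\in W$ with $\mathbf L^me_w\notin\mathcal K_m$. Take $\phi(\lambda)=1+\lambda^m$, and choose the labels such that $\mathrm E_W\mathrm c=e_w$. The predictor $y=e_w+\mathbf L^me_w$ does not lie in $\mathcal K_m$, whereas $y^{(\mathrm{cbl})}$ does. $\square$

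We next consider a *structured pair* $(\mathbf A,\mathbf B)$, in which each entry is either zero or an independent free parameter. Its graph has one node for each state and each input. There is a one-way edge from a state $v$ to a node $u\ne v$ whenever the entry $(v,u)$ of $[\mathbf A,\mathbf B]$ is free. We take the inputs as the set $W$, so that $U$ is the set of states.

**Corollary 2.** *Assume that all diagonal entries of $\mathbf A$ are free. For every set $S$ of states, the rows $S$ of $[\mathbf B,\mathbf A\mathbf B,\ldots,\mathbf A^{m-1}\mathbf B]$ have generic rank $\mathrm{ev}_{m+1}(S)$. In particular, if the pair is structurally controllable, its structural controllability index is the smallest $m$ with $\mathrm{ev}_{m+1}(U)=|U|$.*

*Proof.* The matrix
$$
\mathbf L=\begin{bmatrix}\mathbf A&\mathbf B\\ 0&0\end{bmatrix}
$$
is adapted to the graph. The state rows of $\mathbf L^j\mathrm E_W$ are zero for $j=0$ and equal to $\mathbf A^{j-1}\mathbf B$ for $j\ge1$. The rank in question is therefore $d_{m+1}(S)$, which is at most $\mathrm{ev}_{m+1}(S)$.

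Since the diagonal of $\mathbf A$ is free and no edge leaves an input, every standard Laplacian of the graph has this form. By Theorem 4.2(b), the bound is attained. $\square$

## 6. Computational complexity and storage requirements

Generic ranks can always be found with high probability by inserting random numbers. Theorem 4.2 replaces this by a deterministic calculation on the graph. Starting from the matching in the proof of Lemma 3.3, we obtain $\mathrm{ev}_m(S)$ with at most $n$ searches for an augmenting path. Each search takes $\mathcal O(m(n+|E|))$ operations, and only $m\le n$ is relevant. The block sizes, the evacuation time and the index in Corollary 2 are thus computable in polynomial time.

The answer can also be certified in both directions. A family of compatible routes proves a lower bound for the generic dimension. A single vector $q$ in (3) proves an upper bound for all weights.

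Table 1 compares the generic costs of the deflated method with those of the undeflated method in [1]. By Theorem 4.2(a), the entries for the matrix-vector products and the storage are upper bounds for every Laplacian on $G$.

| | without deflation | with deflation |
|---|---|---|
| Matrix-vector products | $mN$ | $\mathrm{ev}_m$ |
| Inner products | $\mathcal O(mN^2)$ | $\mathcal O\big(\sum_{j\le m}(\mathrm{ev}_j-\mathrm{ev}_{j-1})^2\big)$ |
| Storage of the basis | $mnN$ | $n\,\mathrm{ev}_m$ |

*Table 1. Costs of $m$ iterations of the classical block Lanczos method.*

## 7. Examples

**Example 1 (breakdown on a grid).** In a large square grid, let $W$ be a $b\times b$ array of nodes with spacing $s$, where $b\ge8s$. The square spanned by $W$ has at most $s^2N$ nodes, and its boundary has $4s(b-1)<N/2$ nodes. Every route from outside passes through this boundary, so
$$
\mathrm{ev}_m\le s^2N+(m-1)N/2 .
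$$
For $m=2s^2$, this is smaller than $mN$. The undeflated method thus breaks down within $2s^2$ iterations, for all weights and however large the grid is.

**Example 2 (splitting the graph is not enough).** Suppose that $V$ is partitioned into connected parts with at most $m$ nodes, each containing one sampling node. Setting the weights between the parts to zero reduces the problem to single initial vectors and shows that generically $d_m=n$. This is the splitting bound of the introduction.

Take a complete binary tree of depth $h$, with its $N=2^h$ leaves as sampling nodes. Attach a path with $h-1$ further nodes to every inner node. In any such partition, the part containing the root contains $h$ inner nodes, their attached paths and a leaf. The splitting bound therefore needs $m\ge h^2+1$.

An evacuation is much faster. In even steps, the occupant of each inner node moves to the left child, and in odd steps to the right child. An inner node is then entered from above in at most every second step. In the other steps, the queue on its attached path advances by one, and the first person of the queue enters the node.

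After $2(h-1)$ steps, all attached paths are empty, and after at most $h$ further steps everyone has reached a leaf. Thus $m^*\le3h-1$. By Corollary 1, the generic Lanczos predictor is exact after $\mathcal O(\log N)$ iterations, while no splitting certifies fewer than $(\log_2N)^2$.

**Example 3 (the hypotheses are needed).** Let $G$ be a star with $n\ge3$ nodes, and let $W$ consist of its center. Then $\mathrm{ev}_m=\min(m,n)$. For the standard Laplacian with unit weights, symmetry gives $d_m=2$ for all $m\ge2$. Equality in Theorem 4.2 can therefore fail for special weights.

For the normalized Laplacian of the star, $\mathbf L-\mathbf I$ has rank two and its range contains the unit vector of the center. Hence, $d_m\le2$ for all weights. For normalized Laplacians, whose diagonal is constant, only the upper bound (a) remains valid in general.

## 8. Conclusion

We have determined how much deflation a graph and a sampling set force upon the classical block Lanczos method. The dimension of the $m$-th Krylov space is at most the number of persons who can be evacuated through the sampling nodes in $m$ rounds, and almost all edge weights attain this number. For such weights, the block sizes, the first breakdown and the iteration at which all kernel predictors become exact can be read off from a bipartite matching. The same formula gives the structural controllability index of systems with a self-loop at every state.

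Our argument does not determine the generic dimension for normalized Laplacians or for structured pairs with missing self-loops. It also gives no lower bound on the nonzero singular values of the Lanczos blocks, which would be needed to treat near-breakdown in floating-point arithmetic.
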